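\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tset}{\mathcal{T}}
\newcommand{\tr}{^{\mathsf T}}

\title{Uninformative Trajectories in Delayed Aided Inertial Navigation:\\
Necessary and Sufficient Conditions for Almost Every Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the aiding sensor of an inertial navigation system has an unknown constant delay, that delay must be recovered together with the initial state and the constant gyroscope and accelerometer biases.
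Constant inertial inputs are known to make this impossible.
We determine which other inputs do, assuming noise-free data, known gravity, and continuously differentiable inputs.
With full-state or pose aiding, local identifiability fails for every finite set of measurements exactly when the inputs are affine in time.
With position aiding, and for almost every value of the biases, it fails exactly when the inputs are affine, vary along one common direction, or trace helices with a common axis direction and rate.
The restriction to almost every bias cannot be removed.
We also find the dimension of the ambiguity in each of these cases.
Three full-state or four pose measurements, suitably timed, give local identifiability on every informative trajectory, and both numbers are sharp.
Finally, for fixed true parameters and measurement times and a generic input, two full-state, three pose, or six position measurements determine all the unknowns globally.
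\end{abstract}

\section{Introduction}

An aided inertial navigation system integrates the angular rate and specific force reported by an inertial measurement unit (IMU), and corrects the result with a second sensor such as a GNSS receiver.
The two sensors seldom share a clock, so many estimators treat the delay between them as one more unknown \cite{Skog,Delama,KellyFilter}.
With the initial state and the IMU biases, this makes sixteen scalar unknowns.
Whether they can be recovered depends on how the vehicle moves.

Kelly \cite{Kelly} posed this question on the special Galilean group.
He showed that if the angular rate and specific force are constant, then a change of delay can be offset exactly by a change of initial state, and he called such trajectories \emph{uninformative}.
The same result is the main theorem of Kelly, Kyaw and Giamou \cite{KKG}.
It is a sufficient condition, and its symmetry leaves the biases unchanged.
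Counting unknowns shows that at least two full-state, three pose, or six position measurements are needed \cite{Kelly,KellyFilter}.
The report \cite{Kelly} argues that the first two counts generically suffice for local identifiability, and omits the argument for the third.

Several other works are related.
Martinelli \cite{Martinelli} developed the use of continuous symmetries to explain unobservability.
Linearized analyses have identified particular degenerate motions for spatiotemporal calibration \cite{Yang}, and manoeuvres that make GNSS/INS errors observable \cite{Hong}.
That an attitude error can be traded for a bias error is familiar from static alignment \cite{Wu}.
We know of no earlier necessary and sufficient condition for the delayed problem with unknown biases.

In this report, we give such conditions.
Our main result, Theorem~\ref{thm:main}, identifies the ambiguity with the solution space of a linear equation in four unknowns, whose coefficients are the raw IMU signals.
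For full-state and pose aiding, this holds for all parameter values, and the uninformative inputs are the affine ones.
They form a twelve-parameter family, of which the constant inputs are a six-parameter part.
For position aiding, it holds for every input and almost every bias, as is customary in structural identifiability \cite{Bellman}, and two further families appear.
The main difficulty is to show that there are no others.
We do this by sending the biases to infinity, which reduces a differential condition to an algebraic one.
We also obtain sharp worst-case measurement counts for full-state and pose aiding, and prove that the counts two, three and six give \emph{global} identifiability of a given parameter tuple for generic inputs.

Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:jac} describes the nullspace of the measurement Jacobian.
Section~\ref{sec:known} treats the simpler case of known biases.
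The main theorem is proved in Section~\ref{sec:main} and the measurement counts in Section~\ref{sec:counts}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

For $x\in\R^3$, the matrix $x^\wedge$ is defined by $x^\wedge y=x\times y$.
We use the model of \cite{Kelly}, with gravity included from the start.

\subsection{Aided Inertial Navigation on $\mathrm{SGal}(3)$}

The navigation state and its kinematics are
\begin{equation}
\label{eq:model}
X(t)=\begin{bmatrix}C(t)&v(t)&r(t)\\0&1&t\\0&0&1\end{bmatrix}\in\mathrm{SGal}(3),
\qquad
\dot C=C\omega^\wedge,\quad \dot v=Cs+g,\quad \dot r=v.
\end{equation}
Here $C\in\mathrm{SO}(3)$, the gravity vector $g$ is known and constant, and
\[
\omega=\omega_m-b_\omega,\qquad s=a_m-b_a
\]
are the bias-corrected angular rate and specific force.
The measured input $u=(\omega_m,a_m)$ is known and belongs to $\U=C^1([0,t_e],\R^6)$.
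We write $f=Cs=\ddot r-g$.

The unknowns form the tuple $\X=(X_0,\tau,b)$, with initial condition $X_0=X(0)$, delay $\tau\in(0,\tau_u)$, and biases $b=(b_\omega,b_a)\in\R^6$.
These tuples make up a $16$-dimensional manifold $\Par$.
Measurements arrive at times in the window $I=(t_s,t_e)$, where $t_s\ge\tau_u$.
A measurement arriving at $t_j$ reports $(C,v,r)$, $(C,r)$, or $r$ at the delayed time $t_j'=t_j-\tau$.
We call these \emph{full-state}, \emph{pose}, and \emph{position} measurements.

Throughout, $J=I-\tau$ is the delayed window for the true delay.
We fix $t_0\in J$ and put $\Delta w=w-w(t_0)$ for any function $w$ on $J$.

\subsection{Identifiability}

Two tuples are \emph{indistinguishable} on a finite set $\Tset\subset I$ if, with the same input $u$, they give the same measurements at the times in $\Tset$.
The tuple $\X$ is \emph{globally identifiable} on $\Tset$ if no other tuple is indistinguishable from it, and \emph{locally identifiable} if no other tuple in some neighbourhood is.

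\begin{definition}[Uninformative trajectory]
The trajectory determined by $(u,\X)$ is \emph{uninformative}, for a given measurement type, if there is no finite $\Tset\subset I$ on which $\X$ is locally identifiable.
Otherwise it is \emph{informative}.
\end{definition}

\begin{definition}[Dimension of the ambiguity]
The ambiguity at $\X$ has \emph{dimension $d$} if there is a finite $\Tset_0\subset I$ with the following property.
For every finite $\Tset$ with $\Tset_0\subseteq\Tset\subset I$, the tuples indistinguishable from $\X$ on $\Tset$ form a $d$-dimensional $C^1$ manifold near $\X$.
\end{definition}

When the ambiguity has dimension $d$, the trajectory is uninformative if and only if $d>0$.

\section{Measurement Jacobians and Nullspace Structure}
\label{sec:jac}

Consider a curve of tuples $\X_\epsilon$ through $\X$, whose delay and biases have derivatives $\iota$ and $\delta b$ at $\epsilon=0$.
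The nominal state at time $t$ and the perturbed state at time $t+\tau-\tau_\epsilon$ enter the same measurement.
Denote the $\epsilon$-derivatives of the latter's orientation and position by $-C(t)\psi(t)^\wedge$ and $\delta r(t)$.
The derivative of its velocity is then $\delta\dot r(t)$.
This shifted state obeys \eqref{eq:model} with input $u(t+\tau-\tau_\epsilon)-b_\epsilon$, so differentiation gives
\begin{align}
\dot\psi+\omega\times\psi&=\iota\dot\omega+\delta b_\omega,\label{eq:var1}\\
\delta\ddot r&=C\,(s\times\psi-\iota\dot s-\delta b_a).\label{eq:var2}
\end{align}
For fixed delay and biases, the map $X_0\mapsto X(t_0)$ is a diffeomorphism onto the states with time coordinate $t_0$.
Hence $(\iota,\delta b,\psi(t_0),\delta r(t_0),\delta\dot r(t_0))$ are linear coordinates on the tangent space of $\Par$.

Let $\N(\X)$ be the space of tangent vectors for which the measured components of $(\psi,\delta\dot r,\delta r)$ vanish on all of $J$.
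For any other tuple $\bar\X$, define $\N(\bar\X)$ in the same way, using the same interval $J$.

\begin{lemma}[Nullspace]
\label{lem:null}
For position measurements, $\N(\X)$ is isomorphic to the space of pairs $(\iota,\psi)\in\R\times C^1(\bar J,\R^3)$ such that
\begin{align}
\dot\psi+\omega\times\psi-\iota\dot\omega&\quad\text{is constant on }J,\label{eq:n1}\\
s\times\psi-\iota\dot s&\quad\text{is constant on }J.\label{eq:n2}
\end{align}
For pose and full-state measurements, it is the subspace on which $\psi\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{eq:var2}, $\delta r$ vanishes on $J$ exactly when $\delta r(t_0)=\delta\dot r(t_0)=0$ and $s\times\psi-\iota\dot s=\delta b_a$.
The constants in \eqref{eq:n1} and \eqref{eq:n2} are thus $\delta b_\omega$ and $\delta b_a$.
Measuring orientation adds the condition $\psi\equiv0$, and measuring velocity adds nothing.
\end{proof}

A null direction need not come from an actual ambiguity.
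The next lemma gives a condition under which it does.

\begin{lemma}[From nullspace to ambiguity]
\label{lem:rank}
Let $d=\dim\N(\X)$, and suppose that $\dim\N(\bar\X)\ge d$ for all $\bar\X$ near $\X$.
Then the ambiguity at $\X$ has dimension $d$, and its tangent space at each nearby point $\bar\X$ is $\N(\bar\X)$.
\end{lemma}

\begin{proof}
The space $\N(\X)$ is the intersection of the nullspaces of the single-measurement Jacobians at all times in $I$.
By finite dimensionality, a finite set $\Tset_0$ already gives this intersection.
Let $\Tset\supseteq\Tset_0$ be finite.
For $\bar\X$ near $\X$, the Jacobian on $\Tset$ has nullity at most $d$, by semicontinuity of rank.
Since $J$ is open, we still have $\Tset-\bar\tau\subset J$, so its nullspace contains $\N(\bar\X)$.
The two spaces therefore coincide and have dimension $d$.
The constant rank theorem completes the proof.
\end{proof}

\section{A First Case: Known Biases}
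\label{sec:known}

In this section only, the biases are known and the unknowns are $(X_0,\tau)$.
Section~\ref{sec:jac} then applies with $\delta b=0$.
The `if' direction of part (a) below is the result of \cite{Kelly,KKG}; a one-dimensional version of the converse is stated in \cite{Kelly}.

\begin{theorem}[Known biases]
\label{thm:known}
Suppose that the biases are known.
\begin{enumerate}
\item[(a)] For full-state or pose measurements, a trajectory is uninformative if and only if $\omega$ and $s$ are constant on $J$.
\item[(b)] For position measurements, a trajectory is uninformative if and only if, on $J$, either $f$ stays in a fixed line through the origin or $f(t)=\exp(t\kappa^\wedge)f_0$ for some $\kappa,f_0\in\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $\N(\X)$ is the set of $\iota$ with $\iota\dot\omega=\iota\dot s=0$ on $J$.
This does not depend on $\X$, so Lemma~\ref{lem:rank} applies.

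In case (b), equation \eqref{eq:var1} says that $\kappa=C(\iota\omega-\psi)$ is constant.
Because $\dot f=(C\omega)\times f+C\dot s$, equation \eqref{eq:var2} becomes $\delta\ddot r=\kappa\times f-\iota\dot f$.
Thus
\[
\N(\X)\cong\{(\iota,\kappa):\iota\dot f=\kappa\times f\text{ on }J\}.
\]
Changing $X_0$ multiplies $f$ by a constant rotation, which preserves the dimension of this space, so Lemma~\ref{lem:rank} again applies.
Nonzero solutions with $\iota=0$ and with $\iota\ne0$ give the two alternatives.
\end{proof}

Part (b) places no condition on the orientation.
For example, uniform circular motion is uninformative for position measurements however the vehicle tumbles.

\section{Uninformative Trajectories}
\label{sec:main}

From now on, both biases are unknown.
We first construct symmetries that change the biases, and then show that they account for the whole ambiguity.

\subsection{Continuous Symmetries}

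For a curve $w\in C^1(\bar J,\R^3)$, define a linear map from $\R\times\R^3$ to functions on $J$ by
\[
D_w(\iota,k)=\iota\,\Delta\dot w-\Delta w\times k,
\qquad K_w=\ker D_w.
\]
Adding a constant to $w$ does not change $D_w$.
The \emph{symmetry space} of the input is
\begin{equation}
\label{eq:K}
\K=K_\omega\cap K_s
=\bigl\{(\iota,k):\ \iota\dot\omega_m-\omega_m\times k\ \text{ and }\ \iota\dot a_m-a_m\times k\ \text{ are constant on }J\bigr\}.
\end{equation}
It does not depend on the biases.
It consists exactly of the solutions of \eqref{eq:n1}--\eqref{eq:n2} with constant $\psi\equiv k$.

We name three classes of input.
In each, the stated form must hold on $J$ for both $w=\omega_m$ and $w=a_m$, with the same vector $k\neq0$.
The remaining coefficients, and the scalar function $\sigma$, may differ between the two signals.
\begin{align*}
\text{\emph{affine:}}&\quad w(t)=w_0+t\,w_1,\\
\text{\emph{collinear:}}&\quad w(t)=w_0+\sigma(t)\,k,\\
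\text{\emph{helical:}}&\quad w(t)=w_0+t\,h\,k+\exp(-tk^\wedge)\,w_1,\qquad h\in\R.
\end{align*}

\begin{lemma}
\label{lem:K}
The space $\K$ is nonzero exactly when the input is affine, collinear, or helical.
It contains an element with $\iota\ne0$ exactly when the input is affine or helical.
When nonzero, its dimension is $4$ for constant inputs, $2$ for nonconstant inputs that are both affine and collinear, and $1$ otherwise.
Likewise, a nonconstant curve $w$ has $\dim K_w\le2$, with equality only if $w$ is affine.
\end{lemma}

\begin{proof}
Solving $\iota\dot w=w\times k+c$ gives the three forms, in the cases $(\iota,k)=(1,0)$, $(0,k)$ and $(1,k)$ with $k\ne0$, respectively.
For a nonconstant input, the subspace $\K\cap\{\iota=0\}$ has dimension one if the input is collinear, and zero otherwise.
If a collinear input also admits $(1,k')\in\K$, then $\Delta\dot w=\Delta w\times k'$.
The left side is parallel to $k$ and the right side is orthogonal to $k$, so the input is affine.
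The same argument applies to a single curve.
\end{proof}

Each element of $\K$ generates an exact symmetry, which we can write down.

\begin{proposition}[Symmetries that move the biases]
\label{prop:sym}
Let $(\iota,k)\in\K$, and let $\Tset\subset I$ be finite.
Put $c_\omega=\iota\dot\omega-\omega\times k$ and $c_a=\iota\dot s-s\times k$.
For all small $\alpha$, there is a tuple $\mathcal S_\alpha(\X)$ with
\[
\bar\tau=\tau+\iota\alpha,\qquad
\bar b_\omega=b_\omega-\int_0^\alpha e^{\xi k^\wedge}c_\omega\,d\xi,\qquad
\bar b_a=b_a-\int_0^\alpha e^{\xi k^\wedge}c_a\,d\xi,
\]
which gives the same positions and velocities on $\Tset$ as $\X$.
If $k=0$, it also gives the same orientations.
\end{proposition}

\begin{proof}
Work on a compact interval in $J$ containing $\Tset-\tau$ in its interior.
The $\alpha$-derivative of $e^{\alpha k^\wedge}\omega(t+\iota\alpha)$ is $e^{\alpha k^\wedge}c_\omega$.
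Hence $e^{\alpha k^\wedge}\omega(t+\iota\alpha)=\omega_m(t)-\bar b_\omega$, and similarly $e^{\alpha k^\wedge}s(t+\iota\alpha)=a_m(t)-\bar b_a$.
It follows that
\[
\bar C(t)=C(t+\iota\alpha)\,e^{-\alpha k^\wedge},\qquad
\bar v(t)=v(t+\iota\alpha),\qquad \bar r(t)=r(t+\iota\alpha)
\]
solves \eqref{eq:model} with biases $\bar b$.
Define $\bar X_0$ by integrating back to time zero, and evaluate at the times $t_j-\bar\tau$.
\end{proof}

The symmetry of \cite{Kelly,KKG} is the case $k=c_\omega=c_a=0$.

\subsection{The Classification}

\begin{theorem}[Uninformative trajectories with unknown biases]
\label{thm:main}
Fix an input $u\in\U$ and a true delay $\tau$.
\begin{enumerate}
\item[(a)] For full-state or pose measurements, and for every $X_0$ and $b$, the trajectory is uninformative if and only if the input is affine on $J$.
In that case the ambiguity has dimension one, and the delay varies along it.
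\item[(b)] For position measurements, there is a nowhere dense set $\mathcal E\subset\R^6$ of measure zero, depending on $u$ and $J$, such that the following holds for every $X_0$ and every $b\notin\mathcal E$.
The ambiguity has dimension $\dim\K\in\{0,1,2,4\}$.
In particular, the trajectory is uninformative if and only if the input is affine, collinear, or helical on $J$.
The delay is locally constant along the ambiguity if and only if the input is neither affine nor helical.
\item[(c)] For position measurements, affine, collinear, and helical inputs give uninformative trajectories for every $X_0$ and every $b$.
\end{enumerate}
\end{theorem}

The substance of part (b) is the following statement, proved in Section~\ref{sec:proof}.

\begin{proposition}
\label{prop:key}
For position measurements and every $u\in\U$, there is a bias $b$ for which every solution $(\iota,\psi)$ of \eqref{eq:n1}--\eqref{eq:n2} has constant $\psi$.
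\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), Lemma~\ref{lem:null} gives $\N(\X)\cong\{\iota:\iota\dot u\text{ is constant on }J\}$ for every tuple.
Apply Lemma~\ref{lem:rank}.

In case (b), $\N(\X)$ contains $\K$ for every tuple, and its dimension depends on $\X$ only through $b$.
Let $\mathcal E$ be the set of biases for which the inclusion is strict.
Fix $X_0$, take the bias given by Proposition~\ref{prop:key}, and choose finitely many measurement times at which the Jacobian has rank $16-\dim\K$.
Some minor of that size is nonzero.
This minor is real-analytic in $b$, because the states and their variations solve linear differential equations whose coefficients are affine in $b$.
It vanishes on $\mathcal E$, so $\mathcal E$ is nowhere dense and has measure zero.

For $b\notin\mathcal E$, Lemma~\ref{lem:rank} shows that the ambiguity has dimension $\dim\K$ and has tangent space $\K$ at each nearby point.
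The differential of the delay on that tangent space is $\iota$.
Lemma~\ref{lem:K} gives the remaining claims of (b).

For (c), apply Proposition~\ref{prop:sym} to a nonzero element of $\K$.
The tuples $\mathcal S_\alpha(\X)$ tend to $\X$ as $\alpha\to0$.
For small $\alpha\ne0$, they differ from $\X$ in the delay if $\iota\ne0$, and in the orientation history if $\iota=0$.
\end{proof}

\begin{remark}
The set $\mathcal E$ can be nonempty.
Let the vehicle hover at a fixed point while rotating with $\omega(t)=(t,t^2,t^3)$.
This input belongs to none of the three classes.
Nevertheless $f=-g$ is constant, so the trajectory is uninformative for position measurements by Theorem~\ref{thm:known}(b).
\end{remark}

\subsection{Position Measurements: There Are No Other Symmetries}
\label{sec:proof}

We now prove Proposition~\ref{prop:key}.
In this subsection, $\omega$ and $s$ stand for $\omega_m$ and $a_m$, and biases are shown explicitly.
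A curve is \emph{exponential} if it has the form $w_0+e^{\lambda t}p$ with $\lambda\neq0$ real and $p\ne0$.
A \emph{generic} vector is one outside the zero set of some nonzero polynomial.
We begin with a fact about a single curve.

\begin{lemma}
\label{lem:curve}
Let $w\in C^1(\bar J,\R^3)$ be nonconstant.
The following holds for generic $n\in\R^3$.
If $D_w(\iota,k)$ takes all its values in $\R n$, and either $\iota=0$ or $w$ is not exponential, then $D_w(\iota,k)=0$.
\end{lemma}

\begin{proof}
Let $V\ne\{0\}$ be the span of the values of $\Delta w$.
Note that $\dot w$ also takes values in $V$.

Suppose that $D_w(0,k)$ is nonzero, with values in $\R n$.
Then $V\times k=\R n$, so $n\perp k$.
Each $x\in V$ is either parallel to $k$ or has $x\times k$ equal to a nonzero multiple of $n$.
In both cases $n\perp x$.
Thus $n$ lies in the proper subspace $V^\perp$, which settles the case $\iota=0$.

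Now let $w$ be nonexponential.
Let $Z$ be the set of $n$ for which some $D_w(1,k)$ is nonzero, with values in $\R n$.
Suppose, for a contradiction, that no nonzero polynomial vanishes on $Z$.
For $n\in Z$, a corresponding $k$, and $m\perp n$, we have
\[
m\cdot\Delta\dot w=m\cdot(\Delta w\times k).
\]
Such vectors $m$ span $\R^3$, because $Z$ contains two nonparallel vectors.
Hence $\Delta\dot w=M\Delta w$ for a linear map $M:V\to V$.

We claim that $M$ is skew-symmetric.
If $\dim V=1$, then $M$ is a scalar, and a nonzero scalar would make $w$ exponential.
Suppose $\dim V\ge2$.
For $n\in Z$ we have $Mx-x\times k\in\R n$ for all $x\in V$, and so $x\cdot Mx=0$ for $x\in V\cap n^\perp$.
Given independent $x_1,x_2\in V$, take $x=(n\cdot x_2)x_1-(n\cdot x_1)x_2$.
Then $x\cdot Mx$ is a polynomial in $n$ that vanishes on $Z$, and hence everywhere.
Choosing $n\cdot x_1=0$ and $n\cdot x_2=1$ gives $x_1\cdot Mx_1=0$, which proves the claim.

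Extending $M$ by zero on $V^\perp$, we obtain $k_0$ with $Mx=x\times k_0$.
Then $D_w(1,k_0)=0$, and so $D_w(1,k)=D_w(0,k-k_0)$.
The first part of the proof now gives $Z\subseteq V^\perp$, a contradiction.
\end{proof}

Fix a linear complement $W$ of $\K$ in $\R\times\R^3$.
The next lemma shows what remains of an extra null direction when the biases become large.

\begin{lemma}[Large biases]
\label{lem:limit}
Suppose that \eqref{eq:n1}--\eqref{eq:n2} has a solution with nonconstant $\psi$ for every bias.
Let $\gamma,\beta\in\R^3$ satisfy $\gamma\times\beta\ne0$ and $\gamma\cdot\beta\ne0$.
Then there is a nonzero $z=(\iota,k)\in W$ such that $A=D_\omega z$ and $B=D_sz$ satisfy
\begin{equation}
\label{eq:star}
\gamma\cdot A=0,\qquad \beta\cdot B=0,\qquad \gamma\cdot B+\beta\cdot A=0\qquad\text{on }J.
\end{equation}
If $s$ is exponential, we may take $\iota=0$.
\end{lemma}

\begin{proof}
For $\rho\ge1$, take the bias $b=-\rho(\gamma,\beta)$ and a solution $(\iota_\rho,\psi_\rho)$ with nonconstant $\psi_\rho$.
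After subtracting an element of $\K$ and rescaling, we may assume that
\[
(\iota_\rho,\psi_\rho(t_0))\in W,\qquad |\iota_\rho|+\|\psi_\rho\|_\infty=1.
\]
The equations are
\begin{align}
\dot\psi_\rho+\rho\,\gamma\times\psi_\rho+\omega\times\psi_\rho-\iota_\rho\dot\omega&=\text{constant},\label{eq:r1}\\
\rho\,\beta\times\psi_\rho+s\times\psi_\rho-\iota_\rho\dot s&=\text{constant}.\label{eq:r2}
\end{align}

By \eqref{eq:r2}, $\|\beta\times\Delta\psi_\rho\|_\infty=O(1/\rho)$.
By \eqref{eq:r1}, $\gamma\cdot\dot\psi_\rho$ differs from a constant by a function that is bounded uniformly in $\rho$.
Integrating over $J$ shows that the constant is bounded too.
Thus the functions $\gamma\cdot\psi_\rho$ are uniformly Lipschitz.
Since $\gamma\cdot\beta\ne0$, the linear map $x\mapsto(\gamma\cdot x,\beta\times x)$ is injective.
The Arzel\`a--Ascoli theorem therefore gives a sequence $\rho\to\infty$ along which $\iota_\rho\to\iota$ and $\psi_\rho\to\psi$ uniformly, with $|\iota|+\|\psi\|_\infty=1$.

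Let $\varphi\in C_c^1(J)$ have integral zero, and put $\zeta_\rho=\rho\int\varphi\psi_\rho$.
Integrating \eqref{eq:r1} and \eqref{eq:r2} against $\varphi$ gives
\begin{equation}
\label{eq:weak}
\gamma\times\zeta_\rho=\int\dot\varphi\,\psi_\rho+\int\varphi\,(\iota_\rho\dot\omega-\omega\times\psi_\rho),
\qquad
\beta\times\zeta_\rho=\int\varphi\,(\iota_\rho\dot s-s\times\psi_\rho).
\end{equation}
The right sides are bounded and $\gamma\times\beta\ne0$, so $\zeta_\rho$ is bounded.
Hence $\int\varphi\psi=0$ for all such $\varphi$, and $\psi$ is a constant $k$.
The pair $z=(\iota,k)$ is a nonzero element of $W$.

The right sides of \eqref{eq:weak} converge to $\int\varphi A$ and $\int\varphi B$.
For any $\zeta$, the pair $(\gamma\times\zeta,\beta\times\zeta)$ satisfies the three linear relations \eqref{eq:star}.
The limit $(\int\varphi A,\int\varphi B)$ therefore satisfies them too.
As $\varphi$ was arbitrary, the three expressions in \eqref{eq:star} are constant on $J$.
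They vanish at $t_0$, so they vanish identically.

Finally, let $s=s_0+e^{\lambda t}p$.
Taking the inner product of \eqref{eq:r2} with $s+\rho\beta$ gives $(s+\rho\beta)\cdot(\iota_\rho\dot s+c)=0$ for a constant vector $c$.
The coefficient of $e^{2\lambda t}$ in this identity is $\iota_\rho\lambda|p|^2$.
Hence every $\iota_\rho$ is zero, and so is $\iota$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Suppose that the proposition fails for $u$.
Then Lemma~\ref{lem:limit} applies, and in particular $W\ne\{0\}$.
Write $n=\gamma\times\beta$, and note that generic pairs $(\gamma,\beta)$ give generic $n$.

\paragraph{Step 1: Either $s$ is constant, or $s$ is affine and $K_s\subseteq W$.}
Apply Lemma~\ref{lem:limit} to $(\gamma,\epsilon\beta)$, normalize $z$ to unit length, and let $\epsilon\to0$ along a subsequence.
We obtain a nonzero $z\in W$ with
\[
\gamma\cdot D_\omega z=0,\qquad \beta\cdot D_sz=\gamma\cdot D_sz=0,
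\]
and with $\iota=0$ if $s$ is exponential.
Thus $D_sz$ takes values in $\R n$.
Let $s$ be nonconstant.
For generic $(\gamma,\beta)$, Lemma~\ref{lem:curve} then gives $z\in W\cap K_s$.
If $W\cap K_s$ were a line, its generator would satisfy $\gamma\cdot D_\omega z=0$ for generic $\gamma$.
It would then lie in $\K$, contradicting $W\cap\K=\{0\}$.
Hence $\dim(W\cap K_s)\ge2$.
By Lemma~\ref{lem:K}, $s$ is affine and $K_s\subseteq W$.

\paragraph{Step 2: The curve $\omega$ is exponential.}
Suppose it is not.
Repeating Step 1 with $(\epsilon\gamma,\beta)$ and the two curves interchanged shows that either $\omega$ is constant, or $\omega$ is affine and $K_\omega\subseteq W$.
Both curves are then affine, so $(1,0)\in\K=K_\omega\cap K_s$.
If either is nonconstant, then $(1,0)\in W$ as well, which is impossible.
If both are constant, then $W=\{0\}$, which is also impossible.

We are left with
\[
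\omega=\omega_0+e^{\lambda t}p,\qquad s=s_0+tq,\qquad \lambda\ne0,\quad p\ne0.
\]

\paragraph{Step 3: The case $q\ne0$.}
Choose $(\gamma,\beta)$ as in Lemma~\ref{lem:limit}, with $n\cdot q\ne0$ and $n\notin\operatorname{span}\{p,p\times q\}$.
For the resulting $z=(\iota,k)$,
\[
A=(e^{\lambda t}-e^{\lambda t_0})(\iota\lambda p-p\times k),\qquad B=-(t-t_0)\,q\times k.
\]
The two scalar factors are linearly independent functions of $t$.
The last relation in \eqref{eq:star} therefore splits into $\gamma\cdot B=0$ and $\beta\cdot A=0$, so both $A$ and $B$ take values in $\R n$.
Since $B\perp q$ and $n\cdot q\ne0$, we get $B=0$, so $k$ is a multiple of $q$.
Then $A$ takes values in $\operatorname{span}\{p,p\times q\}$, and hence $A=0$.
Thus $z\in W\cap\K$, a contradiction.

\paragraph{Step 4: The case $q=0$.}
Choose $b_\omega=0$, and choose $b_a$ so that the constant vector $S=s_0-b_a$ satisfies $p\times S\ne0$.
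Let $(\iota,\psi)$ solve \eqref{eq:n1}--\eqref{eq:n2} for this bias.
By \eqref{eq:n2}, $\psi=k+\mu(t)S$ for a constant $k$ and a scalar $C^1$ function $\mu$.
Then \eqref{eq:n1} reads
\[
\dot\mu\,S+\mu\,\omega\times S+\omega\times k-\iota\dot\omega=\text{constant}.
\]
The inner product with $S$ shows that $\dot\mu$ is a linear combination of $1$ and $e^{\lambda t}$.
Write $\mu=\mu_0+\mu_1t+\mu_2e^{\lambda t}$.
The coefficients of $te^{\lambda t}$ and $e^{2\lambda t}$ in the displayed equation are $\mu_1\,p\times S$ and $\mu_2\,p\times S$.
Both must vanish, so $\psi$ is constant.
This bias therefore satisfies the proposition, contrary to our assumption.
\end{proof}

\section{How Many Measurements Are Needed?}
\label{sec:counts}

We will use the following standard fact.
The second divided difference of a function $x$ at $t'_i<t'_{i+1}<t'_{i+2}$ equals $\int h_i\,\ddot x$, where $h_i\ge0$ is a hat function supported on $[t'_i,t'_{i+2}]$ with integral $1/2$.

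\subsection{Arbitrary Informative Trajectories}

\begin{theorem}[Worst-case counts]
\label{thm:worst}
If the input is not affine on $J$, then $\X$ is locally identifiable from three suitably timed full-state measurements, and from four suitably timed pose measurements.
Neither number can be reduced.
If $\K=\{0\}$ and $b\notin\mathcal E$, then $\X$ is locally identifiable from ten suitably timed position measurements.
\end{theorem}

\begin{proof}
In each case $\N(\X)=\{0\}$.
As long as the stacked Jacobian has a nonzero nullspace, some further measurement therefore lowers its nullity.
It suffices to start from a set of measurements with small nullity.

Choose a subinterval of $J$ on which $\|C(t)-C(t_0)\|\le1/2$ in operator norm.
Every weighted average of $C$ over this subinterval is invertible.
Place two full-state or three pose measurements there, and consider a null vector with $\iota=0$.
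By \eqref{eq:var1}, the derivative of $C\psi$ is $C\,\delta b_\omega$.
As $\psi$ vanishes at two times, $\delta b_\omega=0$ and $\psi\equiv0$.
Then $\delta\ddot r=-C\,\delta b_a$.
The two velocities, or the three positions, give $\delta b_a=0$ and hence $\delta r\equiv0$.
The nullity is thus at most one, and one more measurement suffices.
In the same way, the Jacobian of three positions is injective on the nine-dimensional subspace where $\iota=0$ and $\psi\equiv0$, so seven more positions suffice.

For sharpness, let $e$ be a unit vector and change the delay by a small $\alpha$.
First take $\omega=t^2e$ and $s=0$, with any two full-state measurements.
Adjust $b_\omega$ along $e$ so that the angle turned between the measurements is unchanged, and adjust $X_0$ to match the first measurement.
The vehicle is in free fall, so the second measurement is matched too.

Next take $\omega=0$ and $s=t^2e$, with any three pose measurements.
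Keep $C_0$ and $b_\omega$.
Adjust $b_a$ along $e$ to preserve the second divided difference of the positions, and adjust $(v_0,r_0)$ to match the first two positions.
All three poses are then matched.
In both examples the input is not affine, and the adjustments tend to zero with $\alpha$.
\end{proof}

\subsection{Generic Trajectories}

For most inputs, fewer measurements are needed, and their timing is immaterial.
A subset of the Banach space $\U$ is \emph{residual} if its complement is meagre, that is, a countable union of nowhere dense sets.
Residual sets are dense.

\begin{theorem}[Global identifiability at the minimal counts]
\label{thm:generic}
Fix $\X\in\Par$ and times $t_1<\dots<t_N$ in $I$, where $N=2$ for full-state, $N=3$ for pose, and $N=6$ for position measurements.
For a residual set of inputs $u\in\U$, the tuple $\X$ is globally identifiable from these measurements.
With fewer measurements and any input, local identifiability fails on an open dense subset of $\Par$.
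\end{theorem}

The proof is a transversality argument, of the kind used for generic observability and identification in \cite{Aeyels,Sontag}.
Here only the input may be perturbed, and the same perturbation drives both candidate trajectories, so the rank condition has to be verified.
We use the following standard lemma.

\begin{lemma}
\label{lem:baire}
Let $\mathcal Q$ be a $d$-dimensional manifold and let $Z\subseteq\U\times\mathcal Q$.
Suppose that, near each of its points, $Z$ lies in the zero set of a $C^1$ map $F$ into a Euclidean space, whose derivative $\partial_uF$ has rank greater than $d$ at that point.
Then the projection of $Z$ to $\U$ is meagre.
\end{lemma}

\begin{proof}
At a point of $Z$, choose $d+1$ components of $F$ and a $(d+1)$-dimensional subspace $E\subset\U$ on which their derivative is invertible.
Let $E'$ be a closed complement of $E$.
By the implicit function theorem, the nearby points of $Z$ have the form $(u'+G(u',x),x)$.
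Here $G$ is $C^1$ with values in $E$, $u'$ ranges over a closed ball of $E'$, and $x$ ranges over a compact subset of $\mathcal Q$.
The set of all such $u'+G(u',x)$ is closed.
It meets each translate of $E$ in a set of measure zero, so it is nowhere dense.
Since $\U$ is separable, countably many such neighbourhoods cover $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
With fewer measurements there are at most $15$ scalar outputs.
The rank of the Jacobian is locally constant on an open dense subset of $\Par$, and there the constant rank theorem rules out local identifiability.

For the main claim, put $t'_0=0$ and $L_j=(t'_{j-1},t'_j)$.
We restrict attention to inputs for which the true trajectory has two properties.
\begin{enumerate}
\item[(i)] On no $L_j$ does $\omega$ stay in a line through the origin.
\item[(ii)] For full-state measurements, $\int_{L_2}C$ is invertible.
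For poses, $\int h_1C$ is invertible.
For positions, $\int h_1f$ and $\int h_2f$ are linearly independent.
\end{enumerate}
Property (i) is open and dense.
Property (ii) is the nonvanishing of a continuous function on $\U$ that is analytic along lines.
It holds for $\omega=0$ and $s=(1,t,0)$, so it too is open and dense.

Suppose $\bar\X$ is indistinguishable from $\X$, and put $\gamma=\bar b_\omega-b_\omega$ and $\beta=\bar b_a-b_a$.
Near $(u,\bar\X)$, let $F=(F_1,\dots,F_N)\in\R^{18}$ be the differences between the two sets of measurements, with $\ln(C\bar C\tr)^\vee$ used for orientations.
This map is $C^1$.
An input variation $(\delta\omega,\delta s)$ changes the true trajectory by $\delta C=\Theta^\wedge C$ and $\delta r$, where
\begin{equation}
\label{eq:input}
\dot\Theta=C\,\delta\omega,\qquad \delta\ddot r=\Theta\times f+C\,\delta s,
\end{equation}
with zero initial values.
The same equations, with bars, hold for $\bar\X$.

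\paragraph{Step 1: Different delays.}
Suppose $\tau<\bar\tau$; the other case is symmetric.
Choose an interval ending at $t_j-\tau$ and beginning after both $t_j-\bar\tau$ and $t'_{j-1}$.
Input variations supported there leave $F_1,\dots,F_{j-1}$ unchanged.
By \eqref{eq:input}, they can produce any variation of $F_j$: choose $\delta\omega$ to set the orientation, and then $\delta s$ to set the velocity and position.
Thus $\partial_uF$ has rank $18>16$.
By Lemma~\ref{lem:baire}, the inputs admitting such an $\bar\X$ form a meagre set.

\paragraph{Step 2: Equal delays and the cokernel.}
Now let $\bar\tau=\tau$.
Consider a covector that annihilates the range of $\partial_uF$.
Let its $j$th block have components $(\mu_j,\nu_j,\lambda_j)$ for orientation, velocity and position, with unmeasured components set to zero.
Define
\[
\Lambda(t)=\sum_{t'_j>t}\bigl(\nu_j+(t'_j-t)\lambda_j\bigr),\qquad
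\Pi(t)=\sum_{t'_j>t}\mu_j+\int_t^{t_e}f\times\Lambda,
\]
and define $\bar\Pi$ in the same way with $\bar f$.
By \eqref{eq:input}, the covector applied to the variation of the true measurements equals $\int(\Lambda\cdot C\delta s+\Pi\cdot C\delta\omega)$.
This must equal the corresponding barred expression for all input variations.
With $R=\bar CC\tr$, we obtain
\begin{equation}
\label{eq:adj}
R\Lambda=\Lambda,\qquad R\,\Pi=\bar\Pi\qquad\text{on each }L_j.
\end{equation}
We also have $\dot R=-(\bar C\gamma)^\wedge R$.

\paragraph{Step 3: Different gyroscope biases.}
Let $\gamma\ne0$.
Then $R$ fixes no constant vector $x\ne0$ throughout any $L_j$.
Otherwise $\bar C\gamma$ would be parallel to $x$ and, having constant length, would be constant.
That would give $\omega\times\gamma=0$ on $L_j$, contrary to (i).

Consider annihilating covectors whose blocks after the $j$th vanish.
For these, $\Lambda=\nu_j+(t'_j-t)\lambda_j$ on $L_j$.
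Suppose that this affine function vanishes at some $t_*\in\bar L_j$.
Then it equals $(t_*-t)\lambda_j$, and \eqref{eq:adj} forces $\lambda_j=\nu_j=0$.
Next, $\Pi=\bar\Pi=\mu_j$ on $L_j$, and \eqref{eq:adj} forces $\mu_j=0$.

For poses and positions, $\nu_j=0$, so we may take $t_*=t'_j$.
Descending induction on $j$ shows that the covector is zero.
For full-state measurements, choose $t_*\in L_j$ with $R(t_*)$ different from the identity.
By the preceding paragraph, the $j$th block is determined by $\Lambda(t_*)$, which lies on the axis of $R(t_*)$.
Each of the two blocks thus contributes at most one dimension to the space of annihilating covectors.
In all cases, $\partial_uF$ has rank at least $16$.
The tuples with $\bar\tau=\tau$ form a manifold of dimension $15$, so Lemma~\ref{lem:baire} excludes this case outside a meagre set of inputs.

\paragraph{Step 4: Equal gyroscope biases.}
Now $R$ is constant.
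If orientation is measured, then $R$ is the identity and $\ddot r-\ddot{\bar r}=C\beta$.
Property (ii) gives $\beta=0$, and the measurements then give $\bar\X=\X$.

For positions, suppose first that $\beta\ne0$.
We have $\bar f=R(f-C\beta)$.
Differentiating $R\,\Pi=\bar\Pi$ and using $R\Lambda=\Lambda$ gives $(C\beta)\times\Lambda=0$.
If $\lambda_j$ were the last nonzero block of an annihilating covector, then $C\beta$ would be parallel to $\lambda_j$, and hence constant, on $L_j$.
That would give $\omega\times\beta=0$ there, contrary to (i).
So $\partial_uF$ has rank $18$, and Lemma~\ref{lem:baire} excludes this case as well.

Finally, if $\beta=0$, then $\bar f=Rf$.
The positions agree, so $R$ fixes $\int h_1f$ and $\int h_2f$.
By (ii), $R$ is the identity.
Then $r-\bar r$ is affine and vanishes at six times, so $\bar\X=\X$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Constant inputs account for all uninformative trajectories when orientation is measured and the biases are known.
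Unknown biases enlarge this class to the affine inputs.
Measuring position alone adds the collinear and helical inputs and, for almost every bias, nothing else.
These conditions can be tested on the raw IMU signals through the linear equations \eqref{eq:K}, without estimating the state or the biases.
The minimal counts of two, three and six measurements give global identifiability for generic inputs, while three full-state or four pose measurements are needed to cover every informative trajectory.

Two questions about position aiding remain open.
We have not classified the uninformative trajectories whose biases lie in the exceptional set $\mathcal E$, although Theorem~\ref{thm:known}(b) supplies examples.
We also do not know whether the worst-case bound of ten position measurements can be lowered.

\begin{thebibliography}{99}

\bibitem{Skog}
I.~Skog and P.~H\"andel, ``Time synchronization errors in loosely coupled GPS-aided inertial navigation systems,'' \emph{IEEE Trans. Intelligent Transportation Systems}, vol.~12, no.~4, 2011.

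\bibitem{Delama}
G.~Delama, M.~Scheiber, Y.~Ge, T.~Hamel, S.~Weiss, and R.~Mahony, ``Galilean state estimation for inertial navigation systems with unknown time delay,'' arXiv:2605.13266, 2026.

\bibitem{KellyFilter}
J.~Kelly, ``A sliding window filter on the Galilean group for consistent aided inertial navigation with unknown measurement delays,'' arXiv:2608.29514, 2026.

\bibitem{Kelly}
J.~Kelly, ``On the identifiability of aided inertial navigation under measurement delays: A geometric approach,'' Tech. Rep. STARS-2026-001, rev.~1.11, arXiv:2606.29123, 2026.

\bibitem{KKG}
J.~Kelly, P.~T.~Kyaw, and M.~Giamou, ``Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays,'' arXiv:2607.03699, 2026.

\bibitem{Martinelli}
A.~Martinelli, ``State estimation based on the concept of continuous symmetry and observability analysis: The case of calibration,'' \emph{IEEE Trans. Robotics}, vol.~27, no.~2, 2011.

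\bibitem{Yang}
Y.~Yang, P.~Geneva, K.~Eckenhoff, and G.~Huang, ``Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration,'' \emph{IEEE Robotics and Automation Letters}, vol.~4, no.~2, 2019.

\bibitem{Hong}
S.~Hong, M.~H.~Lee, H.-H.~Chun, S.-H.~Kwon, and J.~L.~Speyer, ``Observability of error states in GPS/INS integration,'' \emph{IEEE Trans. Vehicular Technology}, vol.~54, no.~2, 2005.

\bibitem{Wu}
Y.~Wu, H.~Zhang, M.~Wu, X.~Hu, and D.~Hu, ``Observability of strapdown INS alignment: A global perspective,'' \emph{IEEE Trans. Aerospace and Electronic Systems}, vol.~48, no.~1, 2012. arXiv:1112.5282.

\bibitem{Bellman}
R.~Bellman and K.~J.~\AA str\"om, ``On structural identifiability,'' \emph{Mathematical Biosciences}, vol.~7, 1970.

\bibitem{Aeyels}
D.~Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control and Optimization}, vol.~19, no.~5, 1981.

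\bibitem{Sontag}
E.~D.~Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Science}, vol.~12, 2002.

\end{thebibliography}

\end{document}
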